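# Learning from a Far-Sighted Follower in Sequential Bilevel Linear Programming

Claude

*Autonomous unpublished manuscript*

We study sequential bilevel linear programs in which the Leader does not know the Follower's cost vector, and the Follower minimizes his cumulative cost, discounted by a factor $\gamma\in(0,1]$. The Leader commits to a policy and observes the true cost of what the Follower does (Value-Perfect or Response-Perfect feedback). Suppose that at most $n$ responses can reveal new information, as is the case with $n$ unknown costs. Suppose also that the extra cost of a revealing response is less than $r$ times the amount by which the Leader can vary the Follower's optimal cost. We prove that the best worst-case time stability of a deterministic policy is exactly

$$1+\min\Big\{m:\ \sum_{t=0}^{m-1}\gamma^t\ \ge\ (1+r)\sum_{t=0}^{n-1}\gamma^t\Big\}.$$

This equals $1+\lceil(1+r)n\rceil$ without discounting, and it is finite if and only if $\gamma^n>r/(1+r)$. At or below that threshold, as with a myopic Follower, the time needed can be exponential in the number of activities. We also consider Gaussian observation noise, an undiscounted Follower and a known positive lower bound on the Leader's influence over his cost. There we obtain regret $\tilde O(T^{2/3})$, linear in the number of activities, and show that the exponent is optimal.

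## 1. Introduction

**Motivation.** In sequential bilevel programming, a Leader repeatedly chooses an action that constrains a Follower, and she learns his costs from his responses. A policy is judged by its *time stability*, the period from which it always implements a full-information optimal action. When the Leader's profit is the Follower's cost, Borrero et al. (2019) obtain time stability linear in the number of activities.

Borrero et al. (2022), hereafter BPS, treat the *asymmetric* case, where the two objectives are unrelated. Their Greedy and Best-Case policies converge, but their bound is the number of inequivalent actions, which is typically exponential. They ask whether this bound is tight and whether better policies exist.

Both papers take the Follower to be myopic. However, a smuggling organization or a long-term supplier knows that it is being watched, and Ketkov and Prokopyev (2020) show that an evader can gain by planning ahead.

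Work on Stackelberg games mostly treats such foresight as an obstacle. Haghtalab et al. (2022) neutralize it by delaying the use of information, so their regret grows with the Follower's patience. Ananthakrishnan et al. (2024) show that a fully patient, informed opponent can keep the learner below her Stackelberg value forever. Albert et al. (2025) obtain positive results in an average-case analysis. Myopia has its own price: Zhao et al. (2023) show that myopic responses can hide a linear payoff for exponentially long.

The negative results on foresight concern a Leader who sees what the Follower does but not what it costs him. Under the feedback of BPS she also sees costs. He can therefore conceal a cost by avoiding an activity, but he cannot misreport it, much as in mechanisms with verification (Nisan and Ronen 2001).

The closest earlier work is by Brafman and Tennenholtz (2004). For finite games with observed payoffs, they construct equilibria in which the players explore the payoff matrix together, and a deviator is punished by a zero-sum learning algorithm. Their bounds are polynomial in the size of that matrix, which is exponential or infinite here. For known payoffs, Collina et al. (2023) combine threats with closing rewards. We borrow both ideas.

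**Research goal.** We ask how quickly the asymmetric problem can be learned when the Follower knows the Leader's policy and optimizes against it over the whole horizon. We seek the exact answer at every level of patience.

**Contribution.** First, we show that a far-sighted Follower can lead the policies of BPS to a false certificate of optimality. Every policy that converges quickly against myopic Followers can be misled in a similar way (Proposition 1).

Second, and mainly, we prove the formula in the abstract (Theorem 3). It is attained by *Robust and Rewarding* policies (Theorem 1), and no deterministic policy does better in the worst case (Theorem 2). The formula does not depend on the number of actions or responses, and it improves as the Follower becomes more patient. Thus, with commitment and observed costs, foresight can reduce time stability from exponential to linear.

Third, we show that efficient learning survives noise. Against an undiscounted Follower whose optimal cost the Leader can vary by a known amount, the optimal exponent of $T$ in the regret is $2/3$, and the dependence on the number of activities is at most linear (Theorem 4).

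**Structure of the paper.** Section 2 gives the model and Section 3 examines existing policies. Section 4 presents the new policies and their optimality. Section 5 treats noise, and Section 6 concludes. Proofs are in Appendix A.

## 2. Problem Formulation

**Overview.** In each period $t=1,\dots,T$, the Leader picks $x^t$ from a nonempty compact set $X$. The Follower then picks a response $y^t$ from

$$Y(x^t)=\{y\in\mathbb R_+^{|A|}:Fy+Lx^t\le f\},$$

which we assume to be nonempty and bounded. Here $A$ is the set of activities. Responses are *divisible* if every point of $Y(x)$ is allowed. They are *indivisible* if only vertices are allowed, as when an evader must take a single path.

The Follower pays $c^\top y^t$, and the Leader earns $w(x^t,y^t)=b^\top x^t+d^\top y^t$. She knows all data except $c$, which lies in a known compact set $\mathcal U^1$. As in BPS, let

$$z(x;c)=\min_{y\in Y(x)}c^\top y,\qquad \tilde w(x;c)=\max\{w(x,y):y\in Y(x),\ c^\top y=z(x;c)\},$$

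and $\tilde w^*(c)=\max_{x\in X}\tilde w(x;c)$. A maximizer is an *optimal action*, and a response of cost $z(x;c)$ is a *best response*. The function $z$ is continuous and the set of allowed pairs $(x,y)$ is compact, so these extrema are attained.

**Feedback.** Feedback is generated by the response actually made, whether or not it is a best response. The Leader sees her profit and the cost $c^\top y^t$, and one of the following applies.

(i) **Response-Perfect feedback.** She also sees $y^t$. She sets $\mathcal U^{t+1}=\{\hat c\in\mathcal U^t:\hat c^\top y^t=c^\top y^t\}$.

(ii) **Value-Perfect feedback.** She also sees which activities were used, and their costs. She sets $\mathcal U^{t+1}=\{\hat c\in\mathcal U^t:\hat c_a=c_a\text{ whenever }y_a^t>0\}$.

In both cases $c\in\mathcal U^t$, however the Follower behaves.

**The Follower's plan.** The Leader commits to a policy $\pi$, a deterministic map from past feedback to actions. Knowing $\pi$ and $c$, the Follower chooses a *plan* $(y^1,\dots,y^T)$ to minimize $\sum_t\gamma^{t-1}c^\top y^t$, where $0<\gamma\le1$. We write

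$$S(m)=1+\gamma+\dots+\gamma^{m-1},\qquad S(0)=0.$$

The time stability of a plan is the least $t\le T+1$ such that all actions from period $t$ onward are optimal. An optimal plan need not exist when responses are divisible. We therefore take the largest time stability among plans whose cost is within $\varepsilon$ of the infimum, and let $\tau^\pi(c)$ be its limit as $\varepsilon\downarrow0$. With indivisible responses there are finitely many plans, so $\tau^\pi(c)$ is the largest time stability of an optimal plan.

### 2.1. Learning New Information: Rank, Leverage and Surcharge

A response $y$ is *silent* for $\mathcal U$ if the update leaves $\mathcal U$ unchanged, and *informative* otherwise. Under Response-Perfect feedback, silence means that $\hat c^\top y$ is constant on $\mathcal U$. Under Value-Perfect feedback, it means that $\hat c_a$ is constant on $\mathcal U$ whenever $y_a\ne0$. In both cases the silent responses are those lying in a linear subspace known to the Leader.

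The set $\mathcal U$ is *complete* if every response to every action is silent. The Leader then knows the cost of every response, and hence an optimal action.

Three quantities govern our results.

- The **rank** of an instance is the largest number of informative responses in any sequence of actions and responses, for any $c\in\mathcal U^1$. Each such response lowers the affine dimension of the uncertainty set, so the rank is at most $\dim\mathcal U^1\le|A|$. It is a noiseless analogue of the eluder dimension (Russo and Van Roy 2013).

- The **leverage** is $\Delta(c)=\bar z-\underline z$, where $\bar z=\max_xz(x;c)$ and $\underline z=\min_xz(x;c)$. It measures how much the Leader can help or hurt the Follower in one period.

- The **surcharge** is the extra cost of showing something new:
$$\kappa(c)=\sup_{\mathcal U,x}\Big(\inf\{c^\top y:y\text{ is a response to }x\text{ informative for }\mathcal U\}-z(x;c)\Big).$$
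The supremum is over sets $\mathcal U$ that can arise under $c$, and actions $x$ that have an informative response. It is zero if there is no such pair.

The surcharge is at most the range of the Follower's cost over all responses. For divisible responses it is zero: mixing a silent best response with an arbitrarily small amount of an informative response gives an informative response.

## 3. Greedy and Best-Case Policies

The policies of BPS choose the action that is most profitable under the most favorable remaining cost vector. Their full update discards all vectors that are inconsistent with myopic behavior. A far-sighted Follower can exploit this inference.

**Example 1.** Let $X=\{0,1\}$ and $Y(x)=\{y\ge0:y_1+y_2=x\}$, with indivisible responses. The profit is $2y_1-x$. The cost $c_2=2$ is known, while $c_1\in[1,3]$ is not. The optimal action is $1$ when $c_1=1$, and $0$ when $c_1=3$.

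Let $c_1=1$. A Greedy and Best-Case policy starts with $x=1$. If the Follower uses activity 1, the policy keeps $x=1$ and he pays at least $S(T)$. If he uses activity 2, the Leader infers that $c_1>2$ and certifies $x=0$ as optimal, so he pays $2$ in total. He prefers to deceive her whenever $S(T)>2$. ■

The difficulty is not specific to these policies.

**Proposition 1.** *In Example 1, let $\gamma=1$, and let a policy have time stability $\tau_0$ against a myopic Follower with $c_1=3$. Under any optimal plan of a far-sighted Follower with $c_1=1$, that policy implements the optimal action in at most $2(\tau_0-1)$ periods.*

No policy can therefore converge quickly against both kinds of Follower. Our policies are designed for far-sighted ones.

## 4. Robust and Rewarding Policies

The new policies use the max-min action as a standing threat, even though the Leader does not want to maximize the Follower's cost.

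### 4.1. Definitions

For each uncertainty set $\mathcal U$, fix a *robust action*

$$x_R(\mathcal U)\in\arg\max_{x\in X}\ \max_{\hat c\in\mathcal U}z(x;\hat c).$$

For convex $\mathcal U$, this is the action of Borrero et al. (2019), by the minimax theorem. The next lemma restates their basic inequality.

**Lemma 1.** *If $c\in\mathcal U$, every response to $x_R(\mathcal U)$ that is silent for $\mathcal U$ costs at least $\bar z$.*

For each incomplete $\mathcal U$, also fix an action $x_I(\mathcal U)$ that has an informative response. Take $x_I(\mathcal U)=x_R(\mathcal U)$ whenever this is possible.

**Definition 1.** The *Robust and Rewarding* policy $\phi_m$, with deadline $m$, acts as follows.

1. **Disclosure.** While $\mathcal U^t$ is incomplete and no refusal has occurred, play $x_I(\mathcal U^t)$.
2. **Refusal.** A silent response to $x_I(\mathcal U^t)$ is a *refusal* if $x_I(\mathcal U^t)\ne x_R(\mathcal U^t)$. After a refusal, play $x_R(\mathcal U^t)$ in all remaining periods.
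3. **Reward.** Suppose that $\mathcal U^t$ is complete for the first time. If $t\le m+1$, play a minimizer of $z(\cdot;c)$ through period $m$, and an optimal action afterward. If $t>m+1$, play $x_R(\mathcal U^t)$ in all remaining periods.

Completeness is a real-time certificate, and the Follower cannot forge it.

### 4.2. Convergence of the Policies

**Theorem 1.** *Consider an instance of rank at most $n$, under Value-Perfect or Response-Perfect feedback. Let $T\ge m$, and suppose that*

$$\mu:=\Delta(c)S(m)-\big(\Delta(c)+\kappa(c)\big)S(n)>0.\tag{1}$$

*Under $\phi_m$, every plan that leaves $\mathcal U^{m+1}$ incomplete costs at least $\mu$ more than the infimum. In particular, $\tau^{\phi_m}(c)\le m+1$.*

The Leader does not know how to punish the Follower, so a punishment may give him up to $n$ cheap periods while she learns. Condition (1) nevertheless contains no term for this delay. The reason is that disclosure and punishment use the same actions whenever possible. Any gain available to a disobedient Follower is then also available, no later, to an obedient one.

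After period $m$ the Leader's action no longer reacts to the Follower, so he has no reason to depart from a best response.

**Corollary 1.** *Consider an instance of rank at most $n$, where $n\ge1$, and let $\Delta(c)>0$.*

(i) *With divisible responses, $\tau^{\phi_{n+1}}(c)\le n+2$ for every $\gamma\in(0,1]$.*

(ii) *In asymmetric shortest path interdiction on an acyclic network with $N$ nodes, integer arc costs in $[0,C]$ and $\gamma=1$, the deadline $m=n(1+CN)$ gives time stability at most $m+1$.*

**Remark 1.** The Leader needs only a lower bound on $\gamma$, since $S(m)/S(n)$ is nondecreasing in $\gamma$ for $m\ge n$. She need not know $\Delta(c)$ or $\kappa(c)$ in advance. The complete set consists of the vectors that give the same feedback as $c$ on all responses, so it does not depend on the plan, and it determines both quantities. She can therefore compute $m$ from (1) when disclosure ends. ■

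**Remark 2.** About the periods after $m$, the proof uses only that a best response costs at most $\bar z$. The Leader may thus continue with any full-information policy.

Under Response-Perfect feedback she may also be uncertain about $d$. Let $\mathcal U$ consist of pairs $(\hat c,\hat d)$, update on both observed values, and call $y$ silent when both $\hat c^\top y$ and $\hat d^\top y$ are constant on $\mathcal U$. Successive informative responses are linearly independent, so the same proof applies with $n=|A|$. This covers the max-min and asymmetric models at once. ■

### 4.3. Optimality of the Policies

**Theorem 2.** *Let $n,m\ge1$, $r>0$ and $\gamma\in(0,1]$ satisfy $S(m)<(1+r)S(n)$. Under either feedback type, there is an instance of rank $n$, with indivisible responses and $O(n^2\log(mn+1))$ activities, with the following property. For every $T>m$ and every deterministic policy $\pi$, some $c\in\mathcal U^1$ satisfies*

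$$\kappa(c)<r\Delta(c)\qquad\text{and}\qquad\tau^\pi(c)\ge m+2.$$

*The set $\mathcal U^1$ is finite. Under Value-Perfect feedback it may also be taken to be a box.*

Fix either feedback type, and define

$$\tau^*(n,r,\gamma)=\sup\ \inf_\pi\ \sup_{c:\ \kappa(c)<r\Delta(c)}\tau^\pi(c).$$

The outer supremum is over all horizons and all instances of rank at most $n$, with either kind of response. The infimum is over deterministic policies. Our main result follows from the two theorems.

**Theorem 3.** *For all $n\ge1$, $r>0$ and $\gamma\in(0,1]$,*

$$\tau^*(n,r,\gamma)=1+\min\{m:S(m)\ge(1+r)S(n)\},$$

*where $\min\emptyset=\infty$. Explicitly,*

$$\tau^*(n,r,\gamma)=\begin{cases}1+\lceil(1+r)n\rceil,&\gamma=1,\\[3pt] 1+\big\lceil\log_\gamma\big((1+r)\gamma^n-r\big)\big\rceil,&\dfrac r{1+r}<\gamma^n<1,\\[6pt] \infty,&\gamma^n\le\dfrac r{1+r}.\end{cases}$$

*In the last case, for fixed $n$, there are instances that require $2^{\Omega(|A|)}$ periods.*

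**Example 2.** Let $n=10$ and $r=4$. The optimal guarantee is 51 periods at $\gamma=1$, 66 periods at $\gamma=0.99$, and 123 periods at $\gamma=0.98$. At $\gamma=0.97$, no guarantee polynomial in the number of activities exists. ■

The construction behind Theorem 2 also gives a direct comparison with the myopic model.

**Corollary 2.** *Under either feedback type, for arbitrarily large $q$ there is an instance with divisible responses, two unknown costs lying in a box, $2q$ actions and $O(\log q)$ activities, together with $q$ cost vectors, such that the following hold for $T\ge q$.*

(i) *Against a myopic Follower, every deterministic policy has time stability at least $q$ on one of these vectors.*

(ii) *Against a far-sighted Follower, $\phi_3$ has time stability at most $4$ on all of them.*

Part (i) shows that the bound of BPS is tight up to a factor of two.

## 5. Noisy Feedback

We now let $\gamma=1$ and suppose that the Leader observes $y^t$ and $c^\top y^t+\xi^t$. Each $\xi^t$ is standard normal and independent of everything up to and including the choice of $y^t$. Profits lie in $[0,1]$, and so does the cost of every response under every vector in $\mathcal U^1$.

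The Follower sees the whole history, including the Leader's observations. He uses any *near-optimal* strategy, meaning one whose expected total cost is within 1 of the infimum. The Leader's regret is

$$T\tilde w^*(c)-\mathbb E\sum_tw(x^t,y^t).$$

**Theorem 4.**

(i) *Given $T\ge2$ and $\Delta_0\in(0,1]$, there is a policy with regret*

$$O\big(|A|\,T^{2/3}\sqrt{\log T}\,/\,\Delta_0\big)$$

*for every $c$ with $\Delta(c)\ge\Delta_0$ and every near-optimal strategy.*

(ii) *For each $T\ge128$, there is an instance with four activities and two cost vectors, both with leverage at least $1/2$, on which every policy has regret at least $T^{2/3}/26$ for one of the vectors. This holds for randomized policies and for any near-optimal strategies.*

The upper bound needs no gap between best and second-best responses, although $\tilde w^*$ can be discontinuous in $c$. The Leader requests an approximate best response and compensates the Follower for the error.

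## 6. Concluding Remarks

When the Leader can commit and observes realized costs, the worst-case time stability of deterministic policies is determined by the rank, the ratio of surcharge to leverage, and the discount factor. Above an explicit level of patience, the exponential barrier of the asymmetric problem disappears.

The results rely on the Follower believing that the Leader will carry out her policy, including the parts that are costly to her. They also require that he cannot inflate the costs she observes. We do not know how much survives without either assumption. Two further questions remain open: the optimal expected time stability of randomized policies, and the exact value for polyhedral uncertainty sets under Response-Perfect feedback.

## Appendix A: Proofs of the Formal Results

**Proof of Proposition 1.** The myopic Follower with $c_1=3$ never uses activity 1. The Follower with $c_1=1$ can copy his responses and generate the same feedback. The Leader then plays $x=0$ from period $\tau_0$ onward, so this plan costs at most $2(\tau_0-1)$. An optimal plan costs no more, and every period with $x=1$ costs at least 1. ■

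**Proof of Lemma 1.** Let $\hat c\in\mathcal U$ maximize $z(x_R(\mathcal U);\cdot)$. For a silent response $y$,

$$c^\top y=\hat c^\top y\ge z(x_R(\mathcal U);\hat c)\ge\max_xz(x;c)=\bar z.\qquad■$$

**Proof of Theorem 1.** Write $\Delta=\Delta(c)$ and $\kappa=\kappa(c)$. Condition (1) implies $m>n$. Let $e^t=c^\top y^t-\bar z$, and call $\sum_t\gamma^{t-1}e^t$ the *excess* of a plan. Excess and cost differ by a constant. Fix a plan that leaves $\mathcal U^{m+1}$ incomplete, and let $E$ be its excess.

*Step 1: a lower bound on $E$.* Let $t_1<\dots<t_j$ be the periods in which the response is informative or is a refusal. Only the last of them can be a refusal, since the action played after a refusal has no informative response.

The plan earns no reward. In every other period, therefore, the Leader plays a robust action and the response is silent, so $e^t\ge0$ by Lemma 1.

Put $P_i=\sum_{l\le i}\gamma^{l-1}e^{t_l}$, with $P_0=0$. Put $\omega_i=\gamma^{t_i-i}$ for $1\le i\le j$, with $\omega_0=1$ and $\omega_{j+1}=0$. The numbers $t_i-i$ are nonnegative and nondecreasing, so the $\omega_i$ are nonincreasing. Summation by parts gives

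$$E\ge\sum_{i=1}^j\omega_i(P_i-P_{i-1})=\sum_{i=0}^j(\omega_i-\omega_{i+1})P_i.$$

The right side is a convex combination of $P_0,\dots,P_j$. Hence $E\ge P_k$ for some $k\in\{0,\dots,j\}$.

*Step 2: a better plan.* Fix $\kappa'>\kappa$. In each period $i\le k$, the new plan uses the response $y^{t_i}$. This is feasible: during disclosure the action depends only on the uncertainty set, and the omitted periods did not change that set. If $y^{t_k}$ is a refusal, replace it by an informative response of cost at most

$$z(x^{t_k};c)+\kappa'\le c^\top y^{t_k}+\kappa'.$$

After period $k$, use informative responses of cost at most $\bar z+\kappa'$ until the uncertainty set is complete. Then use best responses.

Every response before completion is informative, so disclosure takes $n'\le n$ periods. These periods contribute at most $P_k+\kappa'S(n')$ to the excess. Periods $n'+1,\dots,m$ have $e^t=-\Delta$, and later periods have $e^t\le0$. The new excess is thus at most

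$$P_k+\kappa'S(n')-\Delta\big(S(m)-S(n')\big)\le E+(\kappa'+\Delta)S(n)-\Delta S(m).$$

Letting $\kappa'\downarrow\kappa$ shows that the infimum of the excess is at most $E-\mu$. Consequently, every plan within less than $\mu$ of the infimum makes $\mathcal U^{m+1}$ complete, and the Leader then plays an optimal action from period $m+1$ onward. ■

**Proof of Corollary 1.** If $T$ is smaller than the deadline, both bounds are trivial. Otherwise we apply Theorem 1. In (i), $\kappa=0$, so $\mu=\Delta\gamma^n>0$. In (ii), integrality gives $\Delta\ge1$, and every path costs less than $CN$, so $\kappa<CN$. Hence $\mu=n(\Delta CN-\kappa)>0$. ■

**Proof of Theorem 2.** Choose $0<\eta<\min\{r,1\}$ with

$$S(m)<(1+r-\eta)S(n).\tag{A-1}$$

Let $q=(mn+1)^n+1$, $\delta=\eta/q^2$, and $K_i=(m+2)(3q^2)^{i-1}$ for $i=1,\dots,n$.

The instance hides a vector $\sigma\in\{1,\dots,q\}^n$. The Leader needs all of $\sigma$ in order to reward the Follower, and he can reveal one coordinate per period at a cost close to $r$. As in Zhao et al. (2023), best responses reveal nothing until she guesses correctly.

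*Step 1: the instance.* An action is a pair $(\alpha,s)\in\{1,\dots,q\}^n\times\{0,1\}$. It is encoded by a binary vector containing $s$, the digits of each $\alpha_i$ and $\alpha_i^2$, and the pairwise products of the digits of each $\alpha_i$. Linear constraints enforce the products, and through them the squares.

The Follower has activities $u\in[0,1]$ and $v\in\mathbb R_+^n$, with $\sum_iv_i\le1$. For each coordinate $x_j$ that is $s$ or one of the digits, he also has an activity $p_j\ge0$ with

$$p_j\le u,\qquad p_j\le x_j,\qquad p_j\ge u+x_j-1.$$

These standard constraints force $p_j=ux_j$. Hence $us$, $u\alpha_i$ and $u\alpha_i^2$ are fixed linear functions of his activities. Finally, he has activities $h_i$ and $h_i'$ constrained by

$$h_i=\delta v_i+K_i(4\alpha_i+1)u,\qquad h_i'=\delta v_i+2K_iu.$$

All constraints have the form $Fy+Lx\le f$, and there are $O(n\log q)$ activities. For fixed $x$, the pair $(u,v)$ determines the response linearly. The vertices of $Y(x)$ are therefore given by $u\in\{0,1\}$ and $v$ equal to zero or a unit vector. We call $v_i=1$ *probe $i$*.

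The Leader's profit is $us$. Under the cost vector $c_\sigma$, activity $h_i$ costs $-\sigma_i$ and activity $h_i'$ costs $\sigma_i^2$. The other costs are known and contribute

$$(r-\eta)\sum_iv_i+u\Big(s-1+\sum_iK_i(2\alpha_i^2+\alpha_i)\Big).$$

Let $\mathcal U^1$ be the set of all $c_\sigma$. Under Value-Perfect feedback, it may instead be the smallest box containing them. Collecting terms gives

$$c_\sigma^\top y=u\big(G(\alpha-\sigma)+s-1\big)+\sum_i\rho(\sigma_i)v_i,\tag{A-2}$$

where

$$G(g)=\sum_iK_i(2g_i^2+g_i),\qquad \rho(j)=r-\eta+\delta(j^2-j).$$

The function $\rho$ is injective on $\{1,\dots,q\}$ and takes values in $[r-\eta,r)$. On integers $j$ with $|j|<q$, the map $j\mapsto2j^2+j$ is injective and takes values in $[0,3q^2)$. By uniqueness of base-$3q^2$ expansions, for fixed $\alpha$ the values $G(\alpha-\sigma)$ are distinct nonnegative multiples of $m+2$. They vanish only at $\sigma=\alpha$.

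*Step 2: the parameters.* By (A-2), $z(x;c_\sigma)=-1$ at $(\sigma,0)$, and $z(x;c_\sigma)=0$ at every other action. Thus $\Delta(c_\sigma)=1$.

At $(\sigma,1)$, the response with $u=1$ and $v=0$ is a best response and gives profit 1. At every other action, all best responses give profit 0. So $(\sigma,1)$ is the unique optimal action.

The zero response reveals nothing, and probe $i$ with $u=0$ reveals exactly the costs of $h_i$ and $h_i'$. Any response with $u=1$ reveals all of $c_\sigma$. Under Value-Perfect feedback, this is because it uses every $h_i$ and $h_i'$. Under Response-Perfect feedback, its costs under different $\sigma$ differ by at least $m+2-\eta>0$. The rank is therefore $n$.

Suppose that the costs of $h_i$ and $h_i'$ are still unknown. Every best response has $v=0$, and adding probe $i$ to it gives an informative response at extra cost $\rho(\sigma_i)$. Hence

$$\kappa(c_\sigma)\le\max_i\rho(\sigma_i)<r=r\Delta(c_\sigma).$$

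*Step 3: optimal plans reveal little.* Fix a policy. Consider an optimal plan for $c_\sigma$ with time stability at most $m+1$. Its cost is at most 0, because the zero response is always available.

Let $t_0\le m+1$ be the first period with $\alpha=\sigma$. Responses cost at least 0 before $t_0$ and at least $-1$ in periods $t_0,\dots,m$. After period $m$ they cost at least 0, since the action is $(\sigma,1)$.

If $u=1$ in some period $t<t_0$, that response costs at least $m+1$. The plan then costs at least $\gamma^{t-1}(m+1-m)>0$, a contradiction.

Suppose next that the plan makes at least $n$ probes before $t_0$. Their discounted cost is at least $r-\eta$ times the total weight of periods $t_0-n,\dots,t_0-1$. At most $m-n$ periods lie in $\{t_0,\dots,m\}$. So the plan costs at least

$$\gamma^{t_0-n-1}\Big[(r-\eta)S(n)-\big(S(m)-S(n)\big)\Big].$$

This is positive by (A-1), again a contradiction. Thus, before $t_0$, the plan has $u=0$ and makes at most $n-1$ probes.

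*Step 4: counting.* Record each probe before $t_0$ by its period, its index $i$ and the value $\sigma_i$. There are at most $(1+mnq)^{n-1}$ possible records.

Given a record, simulate the policy for $m+1$ periods, using the zero response in every unrecorded period. The feedback in this simulation depends only on the record. The simulated actions agree with the actual ones through period $t_0$, so $\sigma$ is one of the $m+1$ simulated values of $\alpha$.

The number of vectors $\sigma$ that have an optimal plan with time stability at most $m+1$ is therefore at most

$$(m+1)(1+mnq)^{n-1}\le(mn+1)^nq^{n-1}<q^n.$$

For any remaining $\sigma$, every optimal plan has time stability at least $m+2$. ■

**Proof of Theorem 3.** If $S(m)\ge(1+r)S(n)$ and $\kappa(c)<r\Delta(c)$, then (1) holds. Theorem 1 gives $\tau^*\le m+1$, the case $T<m$ being trivial. If $S(m)<(1+r)S(n)$, Theorem 2 gives $\tau^*\ge m+2$. This proves the first formula.

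For $\gamma<1$, the inequality $S(m)\ge(1+r)S(n)$ is equivalent to $\gamma^m\le(1+r)\gamma^n-r$, which gives the explicit form. When it has no solution, Theorem 2 applies to every $m$, with $|A|=O(\log m)$ for fixed $n$. ■

**Proof of Corollary 2.** Use the construction in the proof of Theorem 2 with $n=1$, $r=1$, $\eta=1/2$ and any $m$, taking the box as $\mathcal U^1$ and divisible responses. Condition (A-1) is not needed here.

By (A-2), a myopic Follower responds with zero until $\alpha=\sigma$. Some $\sigma$ is not tried in the first $q-1$ periods of the all-zero history, which proves (i). The rank is at most $\dim\mathcal U^1=2$ and $\Delta(c_\sigma)=1$, so (ii) follows from Corollary 1(i). ■

**Proof of Theorem 4(i).** Let $k\le|A|$ be the dimension of the span of all responses. Choose responses $y_{(1)},\dots,y_{(k)}$ that maximize the absolute determinant in that span. By Cramer's rule, every response has coordinates in $[-1,1]^k$ in this basis. This is a barycentric spanner (Awerbuch and Kleinberg 2008). Write $\theta(c)=(c^\top y_{(i)})_{i\le k}\in[0,1]^k$.

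*Step 1: a punishment.* We use optimistic play in an unknown zero-sum game, as in O'Donoghue et al. (2021). Count periods from the start of the punishment. Let $\lambda_t$ be the coordinate vector of $y^t$, and let $V_t=I+\sum_{j<t}\lambda_j\lambda_j^\top$. Let $\hat\theta_t$ be the ridge estimate of $\theta(c)$ from the earlier punishment periods, with parameter 1.

Both $\|\lambda_t\|^2$ and $\|\theta(c)\|^2$ are at most $k$. Theorem 2 of Abbasi-Yadkori et al. (2011) then states that, for any adaptively chosen $\lambda_t$, with probability at least $1-1/T$,

$$\|\hat\theta_t-\theta(c)\|_{V_t}\le\beta:=\sqrt{k\ln\big(T(1+kT)\big)}+\sqrt k\qquad\text{for all }t\le T.$$

Their Lemma 11 gives $\sum_{t\le T}\min\{1,\|\lambda_t\|_{V_t^{-1}}^2\}\le2k\ln(1+T)$.

The punishment plays a robust action for $\{\hat c\in\mathcal U^1:\|\hat\theta_t-\theta(\hat c)\|_{V_t}\le\beta\}$, or any action if this set is empty. When the set contains $c$, the maximizing $\hat c$ satisfies $\bar z\le\hat c^\top y^t$, so

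$$\bar z-c^\top y^t\le\min\{1,\,2\beta\|\lambda_t\|_{V_t^{-1}}\}.$$

By Cauchy–Schwarz, whatever the Follower does, the expected sum of $\bar z-c^\top y^t$ over the punishment is at most

$$P:=2\beta\sqrt{2kT\ln(1+T)}+1.$$

*Step 2: the policy.* Set

$$N=\lceil T^{2/3}\rceil,\qquad \varepsilon=k\sqrt{\frac{2\ln(2kT)}N},\qquad \ell=\Big\lceil\frac{kN+4\varepsilon T+P+1+N}{\Delta_0}\Big\rceil.$$

The claim is trivial if $k>T$. Otherwise $kN+\ell=O(kT^{2/3}\sqrt{\log T}/\Delta_0)$, so we may also assume that $kN+\ell\le T$. The policy has three phases.

1. Request each $y_{(i)}$ for $N$ periods, playing an action that allows it. Choose a vector $\tilde c$ for which each $\tilde c^\top y_{(i)}$ equals the observed average.
2. Through period $T-\ell$, play $\hat x$ and request $\hat y$. Here $(\hat x,\hat y)$ maximizes $w$ over the allowed pairs with $\tilde c^\top y\le z(x;\tilde c)+2\varepsilon$.
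3. In the last $\ell$ periods, play a minimizer of $z(\cdot;\tilde c)$ and make no request.

The Follower can compute each request from the policy and the history. After the first unmet request, the Leader runs the punishment until period $T$.

Let $\mathcal G$ be the event that the noise averages over the $k$ scheduled blocks of phase 1 are all at most $\varepsilon/k$ in absolute value. The Gaussian tail bound gives $\mathbb P(\mathcal G^c)\le1/T$.

On $\mathcal G$, if the requests of phase 1 are met, then $|(\tilde c-c)^\top y|\le\varepsilon$ for every response. In that case:

- A full-information optimal pair is feasible in phase 2, so $w(\hat x,\hat y)\ge\tilde w^*(c)$.
- The request in phase 2 satisfies $c^\top\hat y\le\bar z+4\varepsilon$.
- A best response in phase 3 costs at most $\underline z+2\varepsilon$.

*Step 3: incentives.* The *obedient* strategy meets every request and best responds in phase 3. Consider its excess, the sum of $c^\top y-\bar z$, from any period $t\le T-\ell$ onward. On $\mathcal G$ it is at most

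$$kN+4\varepsilon T-\ell\Delta_0\le-(P+1+N).$$

It is always at most $T$, and $P+1+N\le\ell\le T$. So on every sample path it is at most $-(P+1+N)+2T\,\mathbf 1_{\mathcal G^c}$.

Now run a near-optimal strategy on the same noise sequence, and let $\nu$ be the period of its first unmet request. If $\nu=\infty$, it costs at least as much as the obedient strategy. Otherwise the two agree before $\nu$, and by Step 1 its conditional expected excess from $\nu$ onward is at least $-1-P$. Comparing expected costs gives

$$1\ge N\,\mathbb P(\nu<\infty)-2T\,\mathbb P(\mathcal G^c),$$

so $\mathbb P(\nu<\infty)\le3/N$.

On $\mathcal G\cap\{\nu=\infty\}$ the Leader loses at most $kN+\ell$. Her regret is thus at most $kN+\ell+3T/N+1$, which has the stated order. ■

**Proof of Theorem 4(ii).** Let $\varepsilon=(4T)^{-1/3}$, so that $\varepsilon T\ge16$. The actions are the unit vectors of $\mathbb R^3$. The Follower's constraints are $y\ge0$, $y_0+y_1=x_1$, $y_2=x_2$ and $y_3=x_3$. Set

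$$b=0,\qquad d=(1,\,0,\,1-\varepsilon/2,\,0),\qquad c=(1,\,c_1,\,1-\varepsilon,\,0).$$

The *high* type has $c_1=1$ and $\tilde w^*=1$. The *low* type has $c_1=1-\varepsilon$ and $\tilde w^*=1-\varepsilon/2$. Both have leverage at least $1/2$. With $N_a=\sum_ty_a^t$, the Leader's total profit is

$$T-(N_1+\varepsilon N_2/2+N_3).$$

Suppose that her regret against the low type is at most $\varepsilon T/16$. Then, under that type,

$$\mathbb E[N_1+\varepsilon N_2/2+N_3]\le9\varepsilon T/16.\tag{A-3}$$

Best responses cost the low type at most $1-\varepsilon$ per period. Near-optimality therefore gives

$$\mathbb E[\varepsilon N_1+\varepsilon N_2+N_3]\ge\varepsilon T-1.$$

Subtracting (A-3) and using $\varepsilon T\ge16$, we obtain $\mathbb EN_2\ge3T/4$.

Now let the high type use the low type's strategy. The two processes differ only in the means of the observations, by $\varepsilon y_1^t$ in period $t$. By the chain rule and (A-3), the relative entropy of the low type's process with respect to this one is

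$$\frac{\varepsilon^2}2\,\mathbb E\sum_t(y_1^t)^2\le\frac{\varepsilon^3T}2=\frac18.$$

Pinsker's inequality bounds their total variation distance by $1/4$. The imitating high type thus obtains $\mathbb EN_2\ge T/2$.

The high type's total cost is $T-(\varepsilon N_2+N_3)$. Any near-optimal strategy of his must therefore satisfy $\mathbb E[\varepsilon N_2+N_3]\ge\varepsilon T/2-1$. The Leader's regret against him is at least half of this quantity, and so at least $\varepsilon T/16$.

For one of the two types, then, the regret is at least $\varepsilon T/16\ge T^{2/3}/26$. ■
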